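# Content Is Identifiable by Symmetry: A Short Proof that Data Augmentation Isolates Content from Style

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Kügelgen et al. (2021) showed that pairs of original and augmented observations determine the latent *content* up to an invertible map. We give a short proof of their identifiability theorem at full strength. One vanishing integral shows that every continuous augmentation-invariant function is a function of content. Applied to the true model and then to the fitted model, this fact yields both the required map and its inverse. The proof needs no Jacobians, and the content dimension need not be known. The same lemma gives their theorem on invertible encoders, also at full strength. Their third theorem, on entropy-regularised encoders, is false as stated, by a construction of Cai et al. We give this counterexample for Gaussian latents and derive a corrected statement from the lemma.

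## 1 Introduction

Self-supervised learning often trains a representation to agree on two views of one observation. Von Kügelgen et al. [1] explain what such training recovers through a latent variable model in which augmentation keeps a *content* block fixed and perturbs a *style* block. The blocks may be arbitrarily dependent. Each augmentation may move only a few style coordinates, and only by a small amount.

They state three identifiability theorems. The basic one, their Thm. 4.2, concerns generative models, and the other two reuse its proof. Thm. 4.3 concerns invertible encoders. Thm. 4.4, which their experimental section calls the main result, replaces invertibility by entropy maximisation. We treat all three.

**Related work and its relation to this paper.** The proof in [1] first transfers invariance from the fitted model to the data, a step partly inspired by [2], which we keep. It then excludes dependence on style by a long argument by contradiction. Multimodal and multi-view extensions [3, 4] follow the same strategy. Other proofs are available when shared and private latents are independent [5, 6], but that assumption excludes the model of [1].

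Two ideas behind our proof are older. The common part of two random variables, in the sense of Gács and Körner [7], is unique because any two maximal common functions factor through each other; see [8, 9] for connections to representation learning. Also, a perfectly aligned representation is constant on the connected components of the augmentation graph, a viewpoint developed in [10]. Our contribution is to turn these ideas into a brief, complete proof under the assumptions of [1].

Cai et al. [11] observed that a smooth map with uniform output need not be injective. They gave a winding counterexample and proved local identifiability in a multimodal model. These findings are theirs; we adapt them to the setting of [1].

**Structure and contributions.** After some background (§2) and the model (§3), we state the results (§4) and compare the proofs (§5). Complete proofs are in Appendix A.

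- We prove Thm. 4.2 of [1] by using one elementary lemma twice (Theorem 4.3).
- We prove Thm. 4.3 of [1] from the same lemma and connectedness (Theorem 4.4).
- Thm. 4.4 of [1] cannot be proved as stated (Proposition 4.5). We prove a corrected version with explicit additional hypotheses (Theorem 4.6).

## 2 Preliminaries and background

**The two halves of identifiability.** One must show that the learned content contains *only* content, and that it contains *all* of it. For generative models and invertible encoders, [1] obtains the second half in one sentence, from invertibility of the full latent map. This step needs an argument. Consider the map on $\mathbb R^3$ given by
$$
(c_1,c_2,s)\mapsto\big(e^{c_1}\cos c_2,\; e^{c_1}\sin c_2,\; c_2+\arctan s\big). \tag{1}
$$
Its Jacobian is nonsingular. It is injective, because the first two outputs determine $c_1$ and $c_2 \bmod 2\pi$, and $|\arctan s|<\pi/2$. It is therefore a diffeomorphism onto its image. Its first two outputs ignore $s$, yet they do not determine $(c_1,c_2)$. Our proofs cover both halves.

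**Classical tools.** We use no result of [1]. The generative theorem needs only (F1) below.

- **(F1)** A function on a connected open subset of $\mathbb R^k$ whose partial derivatives exist and vanish everywhere is constant.
- **(F2)** A continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ has open image (invariance of domain [13, Thm. 2B.3]).
- **(F3)** A distribution on $(0,1)^k$ has differential entropy $H\le 0$, with equality exactly when it is uniform. We set $H=-\infty$ if there is no density.
- **(F4)** A proper local diffeomorphism between nonempty connected manifolds is a covering map [14, Prop. 4.46]. It is thus a diffeomorphism if the target is simply connected. *Proper* means that compact sets have compact preimages.

## 3 Problem formulation

We use the model of [1]. The latent space $\mathcal Z=\mathcal C\times\mathcal S\subseteq\mathbb R^{n_c}\times\mathbb R^{n_s}$, with $n_c,n_s\ge1$, is open and simply connected. In particular, $\mathcal C$ and $\mathcal S$ are open and connected.

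For $A\subseteq\{1,\dots,n_s\}$, let $\mathcal S_A$ be the projection of $\mathcal S$ onto the coordinates in $A$, which is an open set. Write $s[A\leftarrow t]$ for the vector obtained from $s$ by replacing $s_A$ with $t$.

**Data generation and augmentation.** Draw $z=(c,s)\sim p_z$ and, independently, a subset $A\sim p_A$. Then draw $t\sim q_A(\cdot\mid s_A)$, where the conditional density $q_A$ is continuous on $\mathcal S_A\times\mathcal S_A$. The new style $s[A\leftarrow t]$ takes values in $\mathcal S$, and the two views are
$$
x=f(c,s),\qquad \tilde x=f\big(c,\,s[A\leftarrow t]\big). \tag{2}
$$
This is the process specified by Assumptions 3.1 and 3.2 of [1]. We call the model *admissible* if it satisfies the three conditions of their Thm. 4.2:

- **(i)** $f:\mathcal Z\to\mathcal X$ is a diffeomorphism.
- **(ii)** The density $p_z$ is smooth and positive almost everywhere on $\mathcal Z$.
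- **(iii)** Each style index $l$ lies in some $A$ with $p_A(A)>0$ for which $q_A$ is smooth and, for every $s_A$, the density $q_A(\cdot\mid s_A)$ is positive on a neighbourhood of $s_A$.

Their other two theorems refer to conditions "(i)–(iv)" of that theorem, but only these three are listed there.

**Content map and invariance.** The *content map* is the smooth surjection
$$
\kappa:\mathcal X\to\mathcal C,\qquad \kappa(x)=f^{-1}(x)_{1:n_c}.
$$
A function $u$ on $\mathcal X$ is *invariant* if $u(x)=u(\tilde x)$ almost surely. By (2), $\kappa$ is invariant. Whether a function is invariant depends only on the law of $(x,\tilde x)$.

## 4 Theory: block-identifiability from one factorisation lemma

**Definition 4.1** (Block-identifiability, after [1]). A representation $\hat\kappa:\mathcal X\to\mathbb R^{n_c}$ *block-identifies* content if $\hat\kappa=h\circ\kappa$ for a bijection $h$ from $\mathcal C$ onto $\hat\kappa(\mathcal X)$.

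The definition in [1] writes $h$ as an invertible map of $\mathbb R^{n_c}$. In the setting of their Thms. 4.2 and 4.3, we obtain a bijection $\mathcal C\to\mathcal C$. Extending it by the identity outside $\mathcal C$ gives that form too.

**Lemma 4.2** (Invariant functions factor through content). *In an admissible model, every continuous invariant function $u:\mathcal X\to\mathbb R^m$ satisfies $u=h\circ\kappa$ on all of $\mathcal X$, for a continuous $h:\mathcal C\to\mathbb R^m$. If $u$ is smooth, so is $h$.*

**Proof sketch.** The discrepancy of $u$ between the views, multiplied by $q_A$, is continuous and nonnegative, and its integral against $p_z$ is zero. It therefore vanishes everywhere. So a small change in any one style coordinate leaves $u$ unchanged, and (F1) applies.

### 4.1 Generative models

**Theorem 4.3** (Thm. 4.2 of [1], with unknown content dimension). *Suppose two admissible models, with mixing functions $f:\mathcal C\times\mathcal S\to\mathcal X$ and $\hat f:\hat{\mathcal C}\times\hat{\mathcal S}\to\mathcal X$, give the same law to $(x,\tilde x)$. Then their content maps satisfy $\hat\kappa=h\circ\kappa$ for a diffeomorphism $h:\mathcal C\to\hat{\mathcal C}$. In particular, the content dimensions agree, and the content block of $\hat f^{-1}$ block-identifies content.*

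**Proof sketch.** Both content maps are invariant under both models. By Lemma 4.2, each is a function of the other.

**Intuition.** Content is the most informative continuous invariant of the pair distribution. This description mentions no particular model, so all admissible models of the same data agree on it.

**Discussion.** The statement in [1] is the case $\hat{\mathcal C}=\mathcal C$, $\hat{\mathcal S}=\mathcal S$. It already requires the fitted model to satisfy (i)–(iii), but the proof there uses (ii) and (iii) only for the true model. Using them for the fitted model as well is what supplies the inverse of $h$.

### 4.2 Discriminative models

**Theorem 4.4** (Thm. 4.3 of [1]). *In an admissible model, let $g:\mathcal X\to\mathcal Z$ minimise*
$$
\mathcal L_{\rm Align}(g)=\mathbb E\,\|g(x)_{1:n_c}-g(\tilde x)_{1:n_c}\|^2
$$
*among smooth bijections. Then $g_{1:n_c}=h\circ\kappa$ for a smooth bijection $h:\mathcal C\to\mathcal C$.*

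**Proof sketch.** Lemma 4.2 provides $h$. If several contents had the same image under $h$, their learned styles would partition $\mathcal S$ into several nonempty open sets.

**Intuition.** The learned style space is connected, so it cannot be filled by two or more separate copies of the true one.

**Discussion.** Smoothness of $g^{-1}$ is not needed. "Invertible" must have its usual meaning of a bijection onto $\mathcal Z$, since (1) shows that injectivity alone is insufficient.

Thm. 4.4 of [1] drops invertibility. It asserts that content is block-identified by every smooth $g:\mathcal X\to(0,1)^{n_c}$ minimising
$$
\mathcal L(g)=\mathbb E\,\|g(x)-g(\tilde x)\|^2-H(g(x)). \tag{3}
$$
The winding construction of [11] refutes this assertion, even for Gaussian latents.

**Proposition 4.5** (Entropy maximisation can lose content; after [11]). *For every $n_c\ge2$ and $n_s\geq1$, there are an admissible model with $z\sim\mathcal N(0,I)$ and a smooth global minimiser $g$ of (3) such that $g(x)$ is independent of the sign of $c_2$.*

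The failing step in [1] is the appeal to [12, Prop. 5] to deduce bijectivity from a uniform output. The following statement remains true.

**Theorem 4.6** (Corrected form of Thm. 4.4 of [1]). *Consider an admissible model in which some smooth $d:\mathcal C\to(0,1)^{n_c}$ makes $d(c)$ uniform. Let $g$ be a smooth minimiser of (3).*

- *(a) We have $g=h\circ\kappa$, where $h$ is smooth and $h(c)$ is uniform.*
- *(b) The map $h$ is a local diffeomorphism at each $c_0$ for which $p_z(c_0,s_0)>0$ for some $s_0$, and hence at almost every point.*
- *(c) Suppose $p_z>0$ everywhere. If $n_c=1$, or if $h:\mathcal C\to(0,1)^{n_c}$ is proper, then $h$ is a diffeomorphism onto the cube, so $g$ block-identifies content.*

**Proof sketch.** A minimiser is invariant and has uniform output, so Lemma 4.2 gives (a). A singular derivative would compress too much probability into too little volume, which gives (b). Monotonicity or (F4) gives (c).

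**Intuition.** Uniformity prevents local collapse, but it does not stop distant contents from sharing a code.

**Discussion.** In [1], $d$ is built from conditional distribution functions, whose smoothness is inferred from that of $p_z$. Marginalisation need not preserve smoothness, so, like [11], we make the requirement explicit. It holds for nondegenerate Gaussian content: whiten, then apply the normal distribution function to each coordinate.

## 5 Discussion

**What has become simpler.** To exclude style, the proof in [1] assumes a nonzero derivative and extracts an interval of monotonicity. It then builds an open set on which invariance fails and a second set on which the pair density is positive. Finally, it shows that their intersection is nonempty and relatively open. Equation (4) below replaces this whole construction. Invertibility needs no further tool, because it is a second application of the same lemma.

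**Which assumptions are used.** The lemma needs only that $f$ is a homeomorphism, that $\mathcal Z$ is open with $\mathcal S$ connected, that $p_z>0$ almost everywhere, and that (iii) holds with $q_A$ continuous. Under these weaker conditions, the proof of Theorem 4.3 gives a homeomorphism $h$. The proof of Theorem 4.4 likewise applies to continuous bijections $g$. This covers the invertible leaky-ReLU mixing functions in the simulations of [1], which are not smooth.

**Conclusion.** Identifiability of content follows from one property: every continuous invariant factors through it. An admissible generative model or a bijective encoder makes that factorisation invertible. Maximal entropy alone does not.

## References

1. J. von Kügelgen, Y. Sharma, L. Gresele, W. Brendel, B. Schölkopf, M. Besserve, F. Locatello. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021. arXiv:2106.04619.
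2. F. Locatello, B. Poole, G. Rätsch, B. Schölkopf, O. Bachem, M. Tschannen. Weakly-supervised disentanglement without compromises. *ICML*, 2020.
3. I. Daunhawer, A. Bizeul, E. Palumbo, A. Marx, J. E. Vogt. Identifiability results for multimodal contrastive learning. *ICLR*, 2023.
4. D. Yao, D. Xu, S. Lachapelle, S. Magliacane, P. Taslakian, G. Martius, J. von Kügelgen, F. Locatello. Multi-view causal representation learning with partial observability. *ICLR*, 2024.
5. Q. Lyu, X. Fu, W. Wang, S. Lu. Understanding latent correlation-based multiview learning and self-supervision: an identifiability perspective. *ICLR*, 2022.
6. K. C. Wibisono, Y. Wang. Causal inference with unstructured treatments. arXiv:2608.00657, 2026, Appendix G.
7. P. Gács, J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory* 2:149–162, 1973.
8. M. Kleinman, A. Achille, S. Soatto, J. Kao. Gács–Körner common information variational autoencoder. arXiv:2205.12239, 2022.
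9. P. A. Karakasis, W. Saad. From common information to canonical correlation analysis and beyond: bridging information theory, signal processing, and machine learning. arXiv:2610.28978, 2026.
10. J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
11. Y. Cai, Y. Liu, E. Gao, T. Jiang, Z. Zhang, A. van den Hengel, J. Q. Shi. On the value of cross-modal misalignment in multimodal representation learning. arXiv:2504.10143, revised version.
12. R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.
13. A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
14. J. M. Lee. *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.
15. G. E. P. Box, M. E. Muller. A note on the generation of random normal deviates. *Annals of Mathematical Statistics* 29:610–611, 1958.

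## Appendix A: Proofs

Sections A.1 and A.2 together form the entire proof of the generative theorem.

### A.1 Proof of Lemma 4.2

Put $v=u\circ f$. Fix a style index $l$, and choose $A\ni l$ as in (iii). On the open set
$$
\Omega=\{(c,s,t)\in\mathcal Z\times\mathcal S_A:\ s[A\leftarrow t]\in\mathcal S\},
$$
the function
$$
F(c,s,t)=\big\|v(c,s)-v(c,s[A\leftarrow t])\big\|\;q_A(t\mid s_A)
$$
is continuous and nonnegative. Since $u$ is invariant and $p_A(A)>0$,
$$
\int_\Omega F(c,s,t)\,p_z(c,s)\,dc\,ds\,dt=\mathbb E\big[\|u(x)-u(\tilde x)\|\;\big|\;A\big]=0. \tag{4}
$$
As $p_z>0$ almost everywhere, $F$ vanishes almost everywhere on $\Omega$. By continuity it vanishes everywhere on $\Omega$.

Take any $(c,s)\in\mathcal Z$, and let $e_l$ be the $l$-th unit vector. Put $t=(s+\tau e_l)_A$. For all sufficiently small $|\tau|$, we have $s[A\leftarrow t]=s+\tau e_l\in\mathcal S$, and $q_A(t\mid s_A)>0$ by (iii). So $F(c,s,t)=0$ gives
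$$
v(c,s+\tau e_l)=v(c,s).
$$
Thus $\partial v/\partial s_l$ exists and vanishes everywhere, for every $l$. By (F1), $v(c,\cdot)$ is constant on $\mathcal S$. Fix $s_0\in\mathcal S$ and set $h=v(\cdot,s_0)$. Then $u=h\circ\kappa$, and $h$ inherits continuity or smoothness from $u$. ∎

### A.2 Proof of Theorem 4.3

Each of $\kappa$ and $\hat\kappa$ is invariant under its own model. The two laws of $(x,\tilde x)$ agree, so each is invariant under the other model too. Apply Lemma 4.2 to $\hat\kappa$ in the first model and to $\kappa$ in the second. This gives smooth maps $h$ and $k$ with
$$
\hat\kappa=h\circ\kappa,\qquad \kappa=k\circ\hat\kappa .
$$
Since $\kappa$ and $\hat\kappa$ are onto $\mathcal C$ and $\hat{\mathcal C}$, these identities say that $h:\mathcal C\to\hat{\mathcal C}$ and $k:\hat{\mathcal C}\to\mathcal C$ are mutually inverse. So $h$ is a diffeomorphism, and the dimensions agree. ∎

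### A.3 Proof of Theorem 4.4

**Step 1.** The smooth bijection $f^{-1}$ has loss zero, so $g$ does too. Hence $g_{1:n_c}$ is invariant. By Lemma 4.2, the bijection $g\circ f:\mathcal Z\to\mathcal Z$ has the form
$$
(c,s)\mapsto\big(h(c),\,r_c(s)\big),
$$
with $h:\mathcal C\to\mathcal C$ smooth.

**Step 2.** Each $r_c:\mathcal S\to\mathcal S$ is continuous and injective, so $r_c(\mathcal S)$ is nonempty and open by (F2). Fix $y\in\mathcal C$. The sets $r_c(\mathcal S)$ with $h(c)=y$ are pairwise disjoint, because $g\circ f$ is injective. They cover $\mathcal S$, because $g\circ f$ is surjective. Since $\mathcal S$ is connected, there is exactly one such $c$. Thus $h$ is a bijection. ∎

### A.4 Proof of Proposition 4.5

Let $\mathcal X=\mathcal Z=\mathbb R^{n_c+n_s}$, let $f$ be the identity, and let $z\sim\mathcal N(0,I)$. Augment by adding independent standard Gaussian noise to all style coordinates. This model is admissible.

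With $\Phi$ the standard normal distribution function, put
$$
U_i=\Phi(c_i),\qquad R=\sqrt{-2\log U_1},
$$
$$
g(c,s)=\Big(\Phi\big(R\cos 4\pi U_2\big),\ \Phi\big(R\sin 4\pi U_2\big),\ U_3,\dots,U_{n_c}\Big).
$$
This map is invariant, and it is smooth because $0<U_1<1$.

The $U_i$ are independent and uniform. Let $V=2U_2 \bmod 1$. Then $V$ is uniform conditionally on either of the events $U_2<1/2$ and $U_2>1/2$. Hence $W=(U_1,V,U_3,\dots,U_{n_c})$ is uniform on the cube and independent of the sign of $c_2$.

Replacing $4\pi U_2$ by $2\pi V$ does not change $g$. So $g(x)$ is a function of $W$, and it too is independent of that sign.

By the Box–Muller formula [15], which is the standard Gaussian law in polar coordinates, $R\cos2\pi V$ and $R\sin2\pi V$ are independent standard normals. Thus $g(x)$ is uniform and $\mathcal L(g)=0$. By (F3), this is the global minimum. ∎

### A.5 Proof of Theorem 4.6

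**Step 1: part (a).** By (F3), both the alignment term and $-H$ in (3) are nonnegative. Both vanish for $d\circ\kappa$, so both vanish for $g$. Thus $g$ is invariant and $g(x)$ is uniform. Lemma 4.2 gives $g=h\circ\kappa$ with $h$ smooth.

**Step 2: part (b).** Let $B_r$ be the closed ball of radius $r$ about $c_0$. By continuity, $p_z$ has a positive lower bound on a product neighbourhood of $(c_0,s_0)$. So there is a $\delta>0$ such that, for all small $r$,
$$
\delta r^{n_c}\le \mathbb P(c\in B_r)\le\mathbb P\big(h(c)\in h(B_r)\big)=\operatorname{vol}h(B_r).
$$
If $Dh(c_0)$ were singular, $h(B_r)$ would have diameter $O(r)$ and lie within distance $o(r)$ of a fixed affine hyperplane. Its volume would then be $o(r^{n_c})$, contradicting the inequality. So $Dh(c_0)$ is nonsingular, and the inverse function theorem applies. By (ii) and Fubini's theorem, almost every $c_0$ admits a suitable $s_0$.

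**Step 3: part (c).** If $p_z>0$ everywhere, Step 2 makes $h$ a local diffeomorphism on all of $\mathcal C$. If $n_c=1$, then $\mathcal C$ is an interval and $h$ is strictly monotone. Its image is an open subinterval of $(0,1)$ of length one, so it equals $(0,1)$. If instead $h$ is proper, (F4) applies, because $\mathcal C$ is connected and the cube is simply connected. ∎
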